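# Tight Bounds on the Number of Outliers in Individually Fair k-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individually fair clustering gives each point a center within $\alpha$ times the distance to its $n/k$-th nearest neighbour. Maity, Das and Dasgupta proposed a linear program (LP) for fair $k$-median and $k$-means with $m$ outliers, and left open how many points its rounding discards. We study how many points *any* rounding with a bounded cost factor must discard. The answer changes abruptly at $\alpha=2$ and at $\alpha=3$.

Up to an additive $\varepsilon n$, the answer for $1\le\alpha<2$ is exactly $\varphi(m/n)\,n$, for an explicit curve $\varphi$ with $\varphi(0)=1/e$. For $2\le\alpha<3$ it is $\Theta(\sqrt{mn})$, while at $\alpha=3$ it is enough to discard $m$ points. The lower bounds extend beyond the LP. The first is NP-hard to beat. The second holds for all polynomial time algorithms, up to a factor $O(\log^3(n/m))$, under the Small-Set Expansion Hypothesis.

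## 1 Introduction

When clustering is used to place public services, a low total cost does not ensure that each person is served well. Jung et al. [11] therefore asked that every point $v$ have a center within its *fair radius* $r(v)$, the distance to its $n/k$-th nearest neighbour. They showed that distance $2r(v)$ is always attainable and is sometimes necessary. The $k$-median and $k$-means objectives were added in [14, 17], and Vakilian and Yalçıner [19] obtained a constant cost factor with fairness factor $3$.

Noisy data calls for discarding a few points as outliers. Without fairness, constant cost factors are known with $(1+\varepsilon)m$ outliers [4] and with exactly $m$ [12]. Han et al. [10] studied fairness with outliers but without a total cost objective. Maity, Das and Dasgupta [15] combined all three requirements. They solve an LP, discard every point whose outlier variable is positive, and report fairness factor $16$ with a constant cost factor. Bounding the number of discarded points is their open question. Their later local search algorithm [16] has a bound that grows with $mk$.

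In this paper, we ask how far the fairness factor can be lowered, and how many points must be discarded in exchange.

To see why the number can be far above $m$, suppose that the optimum frees $\delta k$ centers by abandoning a $\delta$ fraction of about $k$ small groups, each of $\delta n/k$ points. It then has about $\delta^2n$ outliers. We arrange that an algorithm with fairness factor below $3$ must either abandon a constant fraction of these groups or give up about $\delta k$ full clusters. Both choices discard about $\delta n=\sqrt{mn}$ points.

The number $3$ is a known barrier in related problems. It appears in priority clustering with outliers [1, 5], where the radii are arbitrary and the outlier budget is exact. It also appears in fair facility location [6], where the facilities form a separate set. In our setting, every point can be a center, the data determine the radii, and the algorithm may exceed the budget. We know of no earlier lower bound on how large this excess must be.

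Let $\mu=m/n$, and define
$$\psi(s)=\frac{s\ln(1/s)}{1-s},\quad \psi(0)=0,\qquad \varphi(\mu)=\mu+\max_{0\le s<1}\,(1-\mu-s)\,\psi(s).$$
Our contributions, for both $k$-median and $k$-means, are the following.

1. For $\alpha<3$ and any cost factor, rounding the LP must discard $\Omega(\sqrt{mn})$ points. Under the Small-Set Expansion Hypothesis (SSEH) [18], every polynomial time algorithm must discard $\Omega(\sqrt{mn}/\log^3(n/m))$ points (Theorem 1).
2. For $\alpha<2$ and any cost factor, rounding the LP must discard $(\varphi(\mu)-\varepsilon)n$ points, and doing better by any method is NP-hard (Theorem 2).
3. Both LP bounds are tight. With a constant cost factor, we discard $\sqrt{2mn}+\varepsilon n$ points at $\alpha=2$ (Theorem 3) and $(\varphi(\mu)+\varepsilon)n$ points at $\alpha=1$ (Theorem 4). In particular, relaxing exact fairness to any $\alpha<2$ saves no outliers in the worst case.

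For $0<\mu<1$, the curve $\varphi$ lies below the rate $\mu+(1-\mu)/e$ given by sampling the centers independently from the LP solution.

| $\mu$ | 0 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|
| $\varphi(\mu)$ | 0.368 | 0.411 | 0.621 | 0.908 |
| $\mu+(1-\mu)/e$ | 0.368 | 0.431 | 0.684 | 0.937 |

### 1.1 Outline of the Paper

Section 2 contains the definitions and the two hardness results that we use. Section 3 recalls the LP. The lower bounds are proved in Section 4. The matching algorithms are described in Section 5 and analysed in Section 6, which also treats $\alpha=3$. Section 7 lists what remains open.

## 2 Preliminaries

Let $X$ be a dataset of $n$ points, possibly with repetitions, in a metric space with distance $d$. We take $p=1$ for $k$-median and $p=2$ for $k$-means. Write $B(v,\rho)=\{u\in X:d(u,v)\le\rho\}$, $q=\lceil n/k\rceil$ and $x_+=\max(x,0)$.

**Definition 1 (Fair radius).** The fair radius $r(v)$ is the least $\rho$ with $|B(v,\rho)|\ge q$.

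By the triangle inequality, $|r(u)-r(v)|\le d(u,v)$.

**Definition 2 ($\alpha$-fair solution).** A solution consists of outliers $Z\subseteq X$ and centers $S\subseteq X\setminus Z$ with $|S|\le k$. Its cost is $\sum_{v\notin Z}d(v,S)^p$. It is $\alpha$-fair if $d(v,S)\le\alpha r(v)$ for all $v\notin Z$. We write $OPT$ for the least cost of a $1$-fair solution with $|Z|\le m$.

**Definition 3 ($(\alpha,\beta)$-algorithm).** An $(\alpha,\beta)$-algorithm runs in deterministic polynomial time and, whenever $OPT$ exists, returns an $\alpha$-fair solution of cost at most $\beta\cdot OPT$. It may discard more than $m$ points.

**Fact 1 (Dinur and Steurer [7]).** For every $\delta>0$, it is NP-hard to approximate Set Cover on a universe $U$ within $(1-\delta)\ln|U|$.

**Fact 2 (Ghoshal and Lee [8, Theorem 1.3]).** Assume SSEH. There are constants $c_1,c_2>0$ such that, for all $h\ge2$ and $\delta<2^{-h}$, it is NP-hard to distinguish the following cases for a hypergraph $(V,E)$ of arity $h$.

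- *Yes:* some set of $\delta|V|$ vertices contains at least a $c_1\delta/(h^3\log(1/\delta))$ fraction of the hyperedges.
- *No:* every set of $\delta|V|$ vertices contains at most a $c_2\delta^h$ fraction of them.

## 3 LP Formulation

The LP of [15] has assignment variables $x_{vu}$, opening variables $y_u$ and outlier variables $z_v$, all in $[0,1]$:
$$\begin{aligned}
\min\ &\sum_{u,v}d(u,v)^px_{vu}\quad\text{such that}\\
&\sum_uy_u\le k,\qquad \sum_vz_v\le m,\qquad \sum_ux_{vu}\ge1-z_v,\\
&x_{vu}\le y_u\le1-z_u,\qquad x_{vu}=0\ \text{ if } d(u,v)>r(v).
\end{aligned}$$
It is always feasible, with $y\equiv1/q$ and $z\equiv0$. Its value $LP$ is at most $OPT$.

Fix an optimal solution. Put $C_v=\sum_ud(u,v)^px_{vu}$ and $y(A)=\sum_{u\in A}y_u$. Reading $0/0$ as $0$, Markov's inequality gives
$$y\big(B(v,\min\{r(v),\rho\})\big)\ge1-z_v-C_v/\rho^p.\tag{1}$$
Given $\delta\in(0,1)$, we will use the quantities
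$$\rho=\Big(\frac{LP}{\delta n}\Big)^{1/p},\qquad \rho_v=\min\{r(v),\rho\},\qquad t_v=\min\{1,y(B(v,\rho_v))\}.\tag{2}$$
By (1), they satisfy $\sum_vt_v\ge n-m-\delta n$.

**Example.** The procedure OutRound of [15], with the threshold $0$ analysed there, discards all $v$ with $z_v>0$. This can be $n/12$ points even when $m=1$.

Let $k=3$, $n=3q$ and $L=5q$, with $4\mid q$. On a line, put $q/4$ points at each of $\pm3$, $3q/4$ at each of $\pm1$, and $q/2$ at each of $2L$ and $3L$. The fair radius is $2$ at the first four locations and $L$ at the last two.

Give weight $4/q$ to the solution with centers $1,2L,3L$ that discards the points at $-3$. Give the remaining weight to the solution with centers $-1,1,2L$. This shows $LP\le(q/2-2)L^p+2^{p+1}q<(q/2-1)L^p$.

If both $-3$ and $3$ had a point with $z_v=0$, then at most one unit of $y$ would remain for $2L$ and $3L$. The cost would be at least $(q/2-1)L^p$. Hence every LP optimum has at least $q/4$ positive outlier variables.

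## 4 Lower Bounds

Both constructions use *pads*. A pad is a group of coincident points at distance $L$ from all other points, where $L>16\beta n$ is an integer. A solution of cost below $L^p$ must either spend a center on a pad or discard all of it. Distant points were used to absorb centers in [14]. Our reference solutions cost at most $4^pn$, so every solution within a factor $\beta$ of them costs less than $L^p$.

### 4.1 Fairness factor below 3

**Theorem 1.** *There are absolute constants $c,\mu_0>0$ such that the following holds for all $\alpha<3$, $\beta\ge1$ and $0<\mu\le\mu_0$, with $m=\lfloor\mu n\rfloor$.*

*(a) There are instances, with $k$ arbitrarily large, on which every $\alpha$-fair solution of cost at most $\beta\cdot LP$ discards more than $c\sqrt\mu\,n$ points.*

*(b) If SSEH holds and $P\ne NP$, no $(\alpha,\beta)$-algorithm always discards at most $c\sqrt\mu\,n/\log^3(1/\mu)$ points.*

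**The construction.** Let $\Gamma$ be a bipartite graph with sides $I$ and $J$. Put $N=|I|$, and suppose each $i\in I$ has degree at most $D$. Take integers $\Delta,\ell,q$ with
$$4\le\Delta\le N,\qquad N+|J|\le\ell\le q/4,\qquad 2D\mid q.$$
We set $k=7N$ and $n=kq$, and place the points on the nodes of a weighted graph.

There is a hub $o$. For each $j\in J$ there is a node $s_j$ with one point. For each $i\in I$ there is a *block* consisting of the following nodes.

| Nodes | Points per node | Edges (lengths) |
|---|---|---|
| $f_i$ | $1$ | as listed below |
| $c_i$ | $\ell$ | to $f_i$ (1) |
| $v_{ij}$, for each edge $ij$ of $\Gamma$ | $q/(2D)$ | to $f_i$ (2), to $s_j$ (2) |
| a set $U_i$ of $q$ nodes | $1$ | to $c_i$ (1), to $o$ (2) |
| a set $W_i$ of $q$ nodes | $1$ | to every $v_{ij}$ (2), to $o$ (4) |

We add $6N+\Delta-1$ pads of $q/2$ points each, as isolated nodes. So far there are at most $3Nq+3.5Nq<n$ points, and we put the remaining points at $o$. The metric is the shortest path distance, truncated at $L$.

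The sets $U_i$ and $W_i$ fix the fair radii. Counting points gives
$$r(c_i)=1,\qquad r(v_{ij})=2,\qquad r\ge2\text{ on }U_i,\qquad r\ge4\text{ on }W_i.$$
Thus the hub serves $U_i$ and $W_i$ fairly, while it is exactly three fair radii away from $c_i$ and from $v_{ij}$.

**Lemma 1.** *Let $T\subseteq I$ have neighbourhood $\Gamma(T)$. With $k+\Delta-|T|+|\Gamma(T)|$ centers, all but $\ell(|T|+1)$ points can be served $1$-fairly at cost at most $4^pn$.*

*Proof.* Open a center at the hub, on each pad, at $f_i$ for $i\notin T$, and at $s_j$ for $j\in\Gamma(T)$. Discard the points at $c_i$ for $i\in T$. Also discard the unopened points $f_i$ and $s_j$, of which there are at most $\ell$.

Every other $c_i$ is served by $f_i$. Every $v_{ij}$ is served by $f_i$ or $s_j$, and $U_i,W_i$ are served by $o$. All these distances are fair and at most $4$. ∎

**Lemma 2.** *Let $(S,Z)$ be $\alpha$-fair with $\alpha<3$, with cost below $L^p$ and $|Z|\le\Delta q/8$. Then there are $I'\subseteq I$ and $J'\subseteq J$ such that $|I'|\ge\Delta/2$, $|J'|\le|Z|/\ell$, and at most $2D|Z|/q$ edges of $\Gamma$ join $I'$ to $J\setminus J'$.*

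*Proof.* At most $\Delta/4$ pads have no center. So at most $1+N-\Delta+\Delta/4\le N-\Delta/2$ centers lie outside the pads. The set $I'$ of blocks with no center therefore has size at least $\Delta/2$.

The nodes at distance less than $3$ from $c_i$ are those of $\{c_i,f_i\}\cup U_i$. If this set has no center, the $\ell$ points at $c_i$ are discarded. These sets thus hold at least $N-|Z|/\ell$ centers, which leaves at most $|Z|/\ell$ centers for the nodes $s_j$ and $v_{ij}$. Let $J'$ be the set of indices $j$ of those centers.

A node at distance less than $6$ from $v_{ij}$ lies in block $i$, or is $s_j$, or is some $v_{i'j}$. If $i\in I'$ and $j\notin J'$, none of these nodes has a center. Each such edge $ij$ therefore accounts for $q/(2D)$ outliers. ∎

**Proof of Theorem 1.** (a) Let $\delta=1/\lceil4/\sqrt\mu\rceil$, so that $\sqrt\mu/5\le\delta\le\sqrt\mu/4$. Let $N$ be any multiple of $8/\delta$. Take $\Gamma$ complete with $|J|=D=N/2$. Set $\Delta=\delta N/2$ and $\ell=\delta q$, for a suitably large and divisible $q$.

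Mix the solutions of Lemma 1 for $T=I$ and $T=\emptyset$, with weights $\delta$ and $1-\delta$. The mixture opens $k$ centers and has at most $\ell(\delta N+1)\le\mu n$ outliers. It is feasible for the LP, so $LP\le4^pn$.

Suppose an $\alpha$-fair solution of cost at most $\beta\cdot LP$ has $|Z|\le\Delta q/8$. Lemma 2 gives $|J'|\le D/8$, so at least $7\Delta D/16$ edges join $I'$ to $J\setminus J'$. The same lemma allows at most $\Delta D/4$ such edges, a contradiction. Hence
$$|Z|>\Delta q/8=\delta n/112\ge\sqrt\mu\,n/560.$$

(b) Let $h$ be the least integer for which $\delta=2^{-h-1}$ satisfies $\delta/h^3\le\sqrt\mu$. Then $h=\Theta(\log(1/\mu))$ and $\delta/h^3=\Theta(\sqrt\mu)$. By the choice of $\mu_0$, we may assume that $h$ is large. Put $\eta=\delta/h^5$.

Take a hypergraph $(V,E)$ from Fact 2, with $|V|$ large, and put $\kappa=\delta|V|$ and $t=|E|$. Let $I$ consist of $2\kappa/\eta$ copies of each hyperedge, and let $J=V\times[t]$. Join $i\in I$ to $(x,b)$ whenever $x\in i$. Set
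$$D=ht,\qquad \Delta=\kappa t=\eta N/2,\qquad \ell=\delta q/h,$$
for a suitably divisible $q$ of polynomial size.

In the Yes case, some $\kappa$ vertices contain a set $T$ of $\eta N=2\Delta$ members of $I$. Then $|\Gamma(T)|\le\Delta$. Lemma 1 uses at most $k$ centers and at most $2\ell\eta N\le\delta^2n/h^6\le\mu n$ outliers. Thus $OPT\le4^pn$.

Conversely, suppose there is an $\alpha$-fair solution of cost below $L^p$ with
$$|Z|\le\frac{\Delta q}{24h}=\frac{\delta n}{336h^6}=\Theta\Big(\frac{\sqrt\mu\,n}{\log^3(1/\mu)}\Big).\tag{3}$$
Lemma 2 gives $|J'|\le t|V|/24$, with at most $t\Delta/12$ edges from $I'$ to $J\setminus J'$.

For a uniformly random $b\in[t]$, let $V_b=\{x:(x,b)\in J'\}$. In expectation, $|V_b|\le|V|/24$, and at most $\Delta/12$ members of $I'$ are not contained in $V_b$. By Markov's inequality, some $V_b$ has at most $|V|/8$ vertices and contains at least $\Delta/2-\Delta/4=\eta N/8$ members of $I$.

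Extend this set to exactly $|V|/8$ vertices and choose $\kappa$ of them at random. Each hyperedge inside it survives with probability at least $(8\delta)^h/2$. So some $\kappa$ vertices contain a fraction at least
$$\frac{\eta(8\delta)^h}{16}=\frac{4^h}{32h^5}\,\delta^h>c_2\delta^h$$
of the hyperedges, and we are not in the No case.

An $(\alpha,\beta)$-algorithm that meets (3) would therefore distinguish the two cases: we run it and check its output. ∎

### 4.2 Fairness factor below 2

**Theorem 2.** *Let $\alpha<2$, $\beta\ge1$, $0\le\mu<1$ and $\varepsilon>0$, with $m=\lfloor\mu n\rfloor$.*

*(a) There are instances on which every $\alpha$-fair solution of cost at most $\beta\cdot LP$ discards more than $(\varphi(\mu)-\varepsilon)n$ points.*

*(b) Unless $P=NP$, no $(\alpha,\beta)$-algorithm always discards at most $(\varphi(\mu)-\varepsilon)n$ points.*

We need a consequence of Fact 1, which follows by the argument of Guha and Khuller [9].

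**Lemma 3.** *Fix $\delta\in(0,1/2)$ and a positive integer $\kappa_0$. Suppose we are given a set system $(U,\mathcal S)$ and a multiple $\kappa$ of $\kappa_0$, such that $U$ can be covered by at most $\kappa$ sets. Unless $P=NP$, no polynomial time algorithm always finds some number $j$ of sets that leave fewer than $(e^{-j/\kappa}-\delta)|U|$ elements uncovered.*

*Proof.* Such a $j$ satisfies $1\le j\le\kappa\ln(1/\delta)$. Hence $e^{-j/\kappa}-\delta\le e^{-(1+\delta')j/\kappa}$, where $\delta'=\delta/\ln(1/\delta)$.

Take $\kappa_0$ disjoint copies of a Set Cover instance, and guess the optimum $\kappa$ of their union. Apply the algorithm repeatedly to the uncovered elements. The rounds before the last use at most $\kappa\ln|U|/(1+\delta')$ sets, and the last uses at most $\kappa\ln(1/\delta)$. The cheapest of the resulting $\kappa_0$ covers contradicts Fact 1. ∎

**The construction.** Assume $\varepsilon<1$ and put $\delta=\varepsilon/4$. Choose rationals $s\in(0,1)$ and $a\in(0,1]$ with
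$$(1-a)(1-s)\le\mu,\qquad (1-a)(1-s)+as\ln(1/s)\ge\varphi(\mu)-\delta.\tag{4}$$
To do so, take $s<1-\mu$ near the maximizer in the definition of $\varphi$. Then take $a$ equal to, or slightly above, $(1-\mu-s)/(1-s)$.

Given $(U,\mathcal S,\kappa)$, put $k=\kappa/a$ and $M=t(\kappa-2)$. We choose the constants $t$ and $\kappa_0$ large enough, and $\kappa_0$ divisible enough, that $k$ is an integer, $k\le M$, and
$$(1-1/\kappa)(1-j'/M)^t\ge e^{-j'/\kappa}-\delta\qquad\text{for }0\le j'\le k.\tag{5}$$
This is possible because $j'/\kappa$ lies in the bounded interval $[0,1/a]$.

Let $q\ge|\mathcal S|$ be a polynomially large multiple of $|U|M^t$ and of the denominator of $s$. The *core* has $\kappa q$ points of two kinds.

- There are $q$ *set points*. Each is labelled by a member of $\mathcal S$, and every member is used.
- There are $(\kappa-1)q$ *grid points*. They are labelled by pairs $(u,g)\in U\times[M]^t$, each pair equally often.

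Two distinct core points are at distance $1$ in the following cases, and at distance $2$ otherwise:

- both are set points;
- one is a set point whose set contains the element $u$ of the other;
- both are grid points whose vectors $g$ agree in some coordinate.

Since $1-(1-1/M)^t\ge t/(M+t)=1/(\kappa-1)$, every core point has fair radius $1$.

We add $k-\kappa$ large pads of $sq$ points each, and $(k-\kappa)(1-s)q$ pads of a single point. Then $n=kq$. By (4), there are at most $m$ single-point pads.

**Lemma 4.** *Let $(S,Z)$ be $\alpha$-fair with $\alpha<2$ and cost below $L^p$. Suppose that it opens $j$ set points, and that their sets leave at least $(e^{-j/\kappa}-\delta)|U|$ elements uncovered. Then $|Z|\ge(\varphi(\mu)-3\delta)n$.*

*Proof.* Let $j'$ grid points be open, and put $x=(j+j')/\kappa$. A grid point $(u,g)$ must be discarded if $u$ is uncovered and $g$ differs in every coordinate from every open grid point. By (5), at least $(e^{-x}-2\delta)an$ core points are discarded.

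The pads hold $(1-a)n$ points. They receive at most $k(1-ax)$ centers, each of which saves at most $sq$ points. Since $e^{-x}+sx\ge s+s\ln(1/s)$ for all $x$,
$$\frac{|Z|}n\ge ae^{-x}+(1-a)-s(1-ax)-2\delta\ge(1-a)(1-s)+as\ln(1/s)-2\delta.$$
Now apply (4). ∎

**Proof of Theorem 2.** (a) Let $U$ have one element and let $\mathcal S=\{\emptyset\}$. Set $y=1/q$ on the core, open one center on each large pad, and set $z=1$ on the single-point pads. This shows $LP\le n$. No element is ever covered, so Lemma 4 applies to every $\alpha$-fair solution of cost at most $\beta\cdot LP$.

(b) If $\kappa$ sets cover $U$, open a set point for each of them and a center on each large pad. This shows $OPT\le n$. By Lemma 4, an $(\alpha,\beta)$-algorithm with at most $(\varphi(\mu)-4\delta)n$ outliers would perform the task that Lemma 3 rules out. ∎

## 5 Proposed Algorithms

Both algorithms start from an optimal LP solution and a parameter $\varepsilon\in(0,1)$.

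The first thresholds the outlier variables, as OutRound does, but it selects the best threshold. It then applies the standard filtering step of [13, 17].

> **Algorithm 1: BestThreshold**
>
> 1. Put $\sigma_v=\min\{r(v),(C_v/\varepsilon)^{1/p}\}$ for each $v$.
> 2. For each $\tau\in\{0\}\cup\{z_v:v\in X\}$:
>    - Scan the points with $z_v\le\tau$ in nondecreasing order of $\sigma_v$.
>    - If a leader lies within $2\sigma_v$ of $v$, add $v$ to its cluster. Otherwise make $v$ the leader of a new cluster.
>    - Open the leaders of the $k$ largest clusters, and discard all points outside these clusters.
> 3. Return the solution with the fewest outliers.

The second separates the points with small fair radii from those with large ones. It uses greedy coverage on the former and the coverage-ordered filtering of [3] on the latter. The two parts then compete for the $k$ centers.

> **Algorithm 2: ExactFair**
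>
> 1. Put $\delta=\varepsilon/2$, and compute $\rho$ and $t_v$ from (2).
> 2. Choose $R=3^i\rho$, for an integer $0\le i<1/\delta$, such that the number $n_0$ of points with $R<r(v)\le3R$ is at most $\delta n$. Put $A=\{v:r(v)\le R\}$ and $T=\{v:r(v)>3R\}$.
> 3. While $A$ has unmarked points, pick a candidate $u\in X$ that lies in $B(v,r(v))$ for the most unmarked $v\in A$. Mark those points $v$.
> 4. While $T$ has unmarked points, pick as a candidate the unmarked $v\in T$ with the largest $t_v$. Mark the unmarked points of $T\cap B(v,2\rho)$.
> 5. The *gain* of a candidate is the number of points it marked. Open the $k$ candidates of largest gain. Keep them and the points they marked, and discard the rest.

The ranges in Step 2 are disjoint, so a suitable $R$ exists. In both algorithms, if there are fewer than $k$ leaders or candidates, all of them are opened.

## 6 Approximation Guarantees

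**Theorem 3.** *BestThreshold returns a $2$-fair solution of cost at most $(2^p/\varepsilon)LP$, with at most $\sqrt{2mn}+\varepsilon n$ outliers.*

*Proof.* Every inlier $v$ has a center within $2\sigma_v$. This gives the bounds on fairness and cost.

Fix $\tau$, and suppose there are $K$ leaders. Their balls $B(v,\sigma_v)$ are disjoint, so (1) gives $K(1-\tau-\varepsilon)\le k$. Dropping the smallest clusters thus loses at most $(1-k/K)_+\,n\le(\tau+\varepsilon)n$ points. The total number of outliers is at most
$$|\{v:z_v>\tau\}|+\tau n+\varepsilon n.$$
If $m=0$, take $\tau=0$. Otherwise draw $\tau$ uniformly from $[0,\tau_0]$, where $\tau_0=\sqrt{2m/n}$. The first two terms have mean at most $m/\tau_0+\tau_0n/2=\sqrt{2mn}$. Rounding $\tau$ down to a value that the algorithm tries does not increase them. ∎

**Theorem 4.** *ExactFair returns a $1$-fair solution of cost at most $(2/\varepsilon)\,9^{p/\varepsilon}LP$, with at most $(\varphi(m/n)+\varepsilon)n$ outliers.*

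Let $\lambda$ be the $k$-th largest gain, or $0$ if there are fewer than $k$ candidates. Put $s=k\lambda/n$. The number of inliers is at least
$$sn+\sum_{\text{candidates}}(\text{gain}-\lambda)_+.\tag{6}$$
We may therefore assume $s<1$. Let $A^+=\{u:r(u)\le2R\}$, and put
$$a=y(A^+),\qquad b=y(X\setminus A^+),\qquad c=\sum_{v\in A}t_v,\qquad g=\sum_{v\in T}t_v.$$
Since $\psi(e^{-x})=x/(e^x-1)$, the function $\psi$ is increasing and takes values in $[0,1)$. The next lemma is where we use that every fair ball holds at least $n/k$ points.

**Lemma 5.** *The candidates of Step 3 contribute at least $(1-\psi(s))(c+n_0-\lambda a)-n_0$ to the sum in (6).*

*Proof.* Put $c'=c+n_0$ and $a'=\min\{a,c'/q\}$. The claim is trivial if $c'=0$, so assume $c'>0$.

For $v\in A$, the ball $B(v,r(v))$ lies in $A^+$. Also $|A^+|\le|A|+n_0$. Suppose $F<c$ points of $A$ are marked, and let $\gamma$ be the next gain. Averaging over $A^+$ with weights $y$ gives $a\gamma\ge c-F$. Averaging uniformly over $A^+$, and using $|A|\ge c$, gives
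$$\gamma\ge q\,\frac{|A|-F}{|A|+n_0}\ge q\,\frac{c-F}{c'}.$$
Hence $a'\gamma\ge c-F$. It follows that
$$(\gamma-\lambda)_+=\gamma\Big(1-\frac\lambda\gamma\Big)_+\ge\int_{(c-F-\gamma)_+}^{c-F}\Big(1-\frac{\lambda a'}w\Big)_+dw.$$
Over all steps, these intervals cover $[0,c]$. Put $\theta=\lambda a'/c'$, so that $\theta\le\lambda/q\le s$. The total contribution is at least
$$\int_0^{c'}\Big(1-\frac{\lambda a'}w\Big)_+dw-n_0=(c'-\lambda a')(1-\psi(\theta))-n_0.$$
The lemma follows from $c'\ge\lambda a'$, $\psi(\theta)\le\psi(s)$ and $a'\le a$. ∎

**Proof of Theorem 4.** A point $v\in A$ is within $r(v)\le R$ of its candidate. A point $v\in T$ is within $2\rho\le r(v)$ of its candidate. So the solution is $1$-fair, and its cost is at most $n(3^{1/\delta}\rho)^p=3^{p/\delta}LP/\delta$.

Let $v_1,v_2,\dots$ be the candidates of Step 4, with gains $w_1,w_2,\dots$. The balls $B(v_j,\rho)$ are disjoint and avoid $A^+$, so $\sum_jt_{v_j}\le b$. The order of selection gives $\sum_jt_{v_j}w_j\ge g$. Therefore
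$$\sum_j(w_j-\lambda)_+\ge\Big(\sum_jt_{v_j}(w_j-\lambda)\Big)_+\ge(1-\psi(s))(g-\lambda b).$$
We add this to Lemma 5, and use $\lambda(a+b)\le sn$, $c+g\ge(1-\mu-\delta)n$ and $n_0\le\delta n$. By (6), the fraction of inliers is at least
$$s+(1-\psi(s))(1-\mu-s)-2\delta=1-\mu-(1-\mu-s)\psi(s)-\varepsilon\ge1-\varphi(\mu)-\varepsilon.\qquad∎$$

### 6.1 Comment on fairness factor 3

The condition $\alpha<3$ in Theorem 1 cannot be weakened. This follows from the rounding process of Byrka et al. [2], together with their idea of splitting large neighbourhoods. We include the short adaptation for completeness.

**Proposition 1.** *For $k\ge k_0(\varepsilon)$, a randomized polynomial time algorithm finds a $3$-fair solution of cost $O(LP/\varepsilon)$, with at most $m+\varepsilon n$ outliers in expectation.*

For smaller $k$, a solution of cost $OPT$ can be found by enumeration.

*Proof.* Use (2) with $\delta=\varepsilon/5$. Place $\lceil ny_u\rceil$ tokens on each point $u$, which makes at most $(k+1)n$ tokens. While at least $n$ tokens remain, perform the following round.

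- Each token lists its $n$ nearest remaining tokens, including itself.
- For each token $j$, split the tokens that list $j$ into the fewest groups of size at most $\lceil1/\delta\rceil n$.
- Among all pairs consisting of a token $j$ and one of its groups, choose one uniformly. Open a center at $j$ and delete the group.

At the end, open a center at a uniformly random remaining token, if there is one.

Fix $v$, and let $b$ be the number of tokens left in $B(v,\rho_v)$. Put $\Phi=1$ if a center lies within $3\rho_v$ of $v$, and $\Phi=\min\{1,b/n\}$ otherwise. Suppose there is no such center yet. If a token of the ball lists a token farther than $3\rho_v$ from $v$, then it also lists all $b$ tokens of the ball. So it lists at most $(n-b)_+$ such distant tokens.

Summed over all pairs, the decreases of $\Phi$ are therefore at most $b(n-b)_+/n$. At least $b$ pairs open a center in the ball, and each raises $\Phi$ by $(n-b)_+/n$. Thus no round decreases $\mathbb E\,\Phi$, and neither does the final opening. Hence $v$ gets a center within $3\rho_v$ with probability at least $t_v$. We discard the points that do not, which are at most $m+\delta n$ in expectation.

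With $Y$ tokens left, there are at most $(1+\delta)Y$ pairs, and their groups have total size $nY$. So a round deletes at least $n/(1+\delta)$ tokens in conditional expectation, and never more than $\lceil1/\delta\rceil n$. By Azuma's inequality, for large $k$ at most $(1+3\delta)k$ centers are opened with probability at least $1-\delta$.

Keeping only the $k$ largest clusters loses at most $4\delta n$ further points in expectation. The cost is at most $n(3\rho)^p=3^pLP/\delta$. ∎

## 7 Conclusion and Future Work

The fairness factor $16$ of [15] can be lowered to $3$ with essentially no extra outliers. Below $3$, rounding the LP must discard $\Omega(\sqrt{mn})$ points. Below $2$, every efficient algorithm must discard about $\varphi(m/n)\,n$ points unless $P=NP$. These bounds are matched at $\alpha=2$ and $\alpha=1$, respectively.

Theorem 1(b) relies on SSEH and loses a factor $\log^3(n/m)$, and we do not know whether either can be avoided. It is also open whether the cost factor in Theorem 4 can be made polynomial in $1/\varepsilon$. Finally, our constructions use general metrics, and the thresholds for Euclidean data may differ.
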